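\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sink}{u_{\mathrm{s}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\fixedalgo}{Fixed Random-Compute}
\newcommand{\flexiblealgo}{Flexible Random-Compute}

\title{The Exact Rate of Random Walk-based In-network Computation\\ with a Fixed Placement of Operations}
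\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network that repeatedly evaluates a function of $K$ operands whose computation schema is a binary tree. Operands arrive in Bernoulli streams, packets move by simple random walk, and each node sends at most one packet per time slot. Gillani, Vyavahare and Bagchi proposed two algorithms for this setting. For \fixedalgo, which performs each operation at a prescribed node, they gave a spectral lower bound and a min-cut upper bound on the stable rate. We determine this rate exactly, in terms of effective resistances, for every connected graph, schema and placement. The transmission queues are stable if and only if every node has nominal load below one, and in that case they have exponential tails under every work-conserving service rule. The formula gives a spectral bound that is tight within a factor $5/3$ on stars and complete graphs, and it corrects the dependence of the earlier bound on the degrees. We also give rate bounds for \flexiblealgo, which combines operands wherever they meet and whose rate was left open. With independent sources its queues are unstable at every rate in $(0,1)$. Below an explicit rate, however, it has full throughput, and its queues have exponential tails if the sources are synchronised. For synchronised sources and complete binary schemas, this rate has the optimal order $1/K$ on complete graphs, hypercubes and tori of fixed dimension at least three.
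\end{abstract}

\section{Introduction}
\label{sec:intro}

A network whose nodes can process data need not carry every measurement to the sink. It can combine operands on the way and forward only the partial results. For a function that is not symmetric, the permitted combinations are prescribed by a \emph{computation schema}, and the network has to bring the right operands together. Gillani, Vyavahare and Bagchi~\cite{GVB} showed how to do this without routing tables when the schema is a binary tree: every packet performs a random walk. In their algorithm \fixedalgo\ a packet walks until it reaches the node responsible for the next operation on it. In \flexiblealgo\ it walks until it meets its partner.

How fast can data be fed to such a network? For $K$ sources of rate $\beta$, the main theorem of~\cite{GVB} places the stable rate of \fixedalgo\ in the range
\begin{equation}
\frac{1-\lambda_2}{2\sqrt3\,(K-1)}\left(\frac{\dmin}{\dmax}\right)^{1/2}\le\beta\le\delta .
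\label{eq:old}
\end{equation}
Here $\lambda_2$ is the second largest eigenvalue of the walk, $\dmin$ and $\dmax$ are the extreme degrees, and $\delta$ is a min-cut of the transition matrix. On a cycle with $n$ nodes the two sides differ by a factor of order $Kn^2$, and neither depends on where the operations are placed. The rate of \flexiblealgo\ is posed in~\cite{GVB} as an open problem.

A natural guess is that \fixedalgo\ is stable as long as each node is asked to send less than one packet per slot on average. Two things stand in the way of a proof. Packets with different destinations share the queues, and multiclass networks can be unstable although every load is below one~\cite{LK,RS,Bramson}. Moreover, a partial result is released only when both of its operands have arrived, so the traffic created at one level of the schema depends on the delays at the level below. We show that the guess is correct nevertheless. We account for the work of a partial result before it is created, and we observe that the resulting workload, divided by the degree, is subharmonic at every idle node.

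\paragraph*{Our contributions}
\begin{enumerate}
\item We give the exact critical rate $\beta^*$ of \fixedalgo\ for every connected graph, binary tree schema and placement (Theorem~\ref{thm:fixed}). Below $\beta^*$ the transmission queues converge in distribution. They also have exponential tails, on a scale polynomial in $n$ and $1/(1-\beta/\beta^*)$, under every work-conserving service rule. From $\beta^*$ upwards they are unstable under every such rule.
\item We deduce that $\beta^*\ge(1-\lambda_2)\dmin/((3K-1)\dmax)$, which is tight within a factor $5/3$ on stars and complete graphs (Corollary~\ref{cor:bounds} and Table~\ref{table:rates}). The star shows that the square root in~\eqref{eq:old} cannot be kept.
\item For \flexiblealgo\ we give an explicit rate below which the queues have exponential tails if the sources are synchronised, and have expected size $\Theta(\sqrt t)$ at time $t$ if the sources are independent (Theorem~\ref{thm:flexible}). We prove a converse for synchronised sources on vertex-transitive graphs. We do not determine the exact threshold of this algorithm.
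\item We show that the average function computation time of \fixedalgo\ equals $1/\beta$ at every stable rate (Theorem~\ref{thm:time}).
\end{enumerate}

\paragraph*{Related work}
The model and both algorithms come from~\cite{GVB}. The later journal paper~\cite{GVBj} also bounds the rate in terms of $K$, $\lambda_2$ and the degrees. Our detailed comparisons refer to the text of~\cite{GVB} only. For data collection, where all packets go to one sink and none are combined, the steady state is described by a Laplacian system~\cite{GBV,GB}. Narayan, Saniee and Marbukh~\cite{NSM} study the loads that random walk routing with many destinations places on the nodes. When routes may react to congestion, throughput-optimal policies for in-network computation are known~\cite{BGS}, recently also for schemas that are directed acyclic graphs~\cite{Li}. Those results do not apply to oblivious random walks.

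Our proof for the fixed scenario belongs to the line of work on stability under all work-conserving rules. Maxima of workloads are familiar Lyapunov functions there~\cite{DW}, and Kompalli and Mazumdar~\cite{KM} use expected future visits to treat class-independent routing. The closest precedent that we know is Bradley's theorem~\cite{Bradley} on networks with ``convex routing'', which include uniformly random forwarding on regular graphs. He proves stability at loads below one by following random paths through empty nodes. In these networks packets are not combined. The new points here are that a maximum principle survives when packets wait for their partners, and a quantitative version of it. We pass from drift to exponential tails in the manner of Hajek~\cite{Hajek}. Our potentials for pairs of packets in the flexible scenario are in the spirit of Coppersmith, Tetali and Winkler~\cite{CTW}, who bound the meeting time of two tokens under adversarial scheduling.

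\paragraph*{Paper organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:algos} recalls the two algorithms. Section~\ref{sec:results} contains the performance metrics, the theorems and examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists open questions.

\section{Modelling Assumptions and Computation Scenarios}
\label{sec:model}

\subsection{Network and Computation Model}

\paragraph{The network model}
The network is a finite, simple, connected, undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. Node $v$ has degree $d_v$. There are $K\ge2$ distinct sources $u_1,\dots,u_K$ and a sink $\sink$. Time is slotted, and ``time $t$'' means the start of slot $t$. Each node has a transmission queue, whose length at time $t$ is $Q_t(v)$, and we put $|Q_t|=\sum_vQ_t(v)$. The network is empty at time $0$. We write $\F_t$ for the history before slot $t$.

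\paragraph{The data generation model}
In each slot, independently of the past, each source generates an operand with probability $\beta$. We assume throughout that $0<\beta<1$. The sources are either \emph{independent}, as in~\cite{GVB}, or \emph{synchronised}, meaning that they all use the same coin. Let $A_i(t)$ be the number of operands generated by $u_i$ before time $t$. The $\ell$th operands of the $K$ sources form \emph{round} $\ell$, which is \emph{full} once all of them have been generated.

\subsection{The Binary Tree Function Schema}

The schema $\T$ is a rooted tree of height $h$. Its $K$ leaves correspond to the sources, and each of its $K-1$ internal nodes has two children. Every packet carries a \emph{type} $a\in\T$ and a round number. Two packets of the same round whose types are siblings are \emph{partners}. Combining them replaces them by one packet of the parent type. A packet of the root type is a function value, and it leaves the network on reaching $\sink$. The sink treats other packets as any node does.

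\subsection{In-network Computation Scenarios}

In the \emph{fixed} scenario we are given a one-to-one placement $\phi:\T\to V$ that maps each leaf to its source. A packet of type $a$ is created at $s_a=\phi(a)$. Its destination $r_a$ is the image under $\phi$ of the parent of $a$, or $\sink$ if $a$ is the root. In the \emph{flexible} scenario there is no placement, and partners may be combined at any node.

\section{The Algorithms}
\label{sec:algos}

\subsection{Routing Scheme}

A slot has three phases. First, every node with a non-empty transmission queue selects one packet and sends it to a uniformly random neighbour. The neighbours are drawn after the packets are selected, independently of one another, of the past and of all data generation. Second, new operands join the transmission queues of their sources. Third, packets are combined, and function values at the sink leave.

Both algorithms of~\cite{GVB} select the packet uniformly at random, independently at each node. A \emph{work-conserving service rule} is any way of making these selections. It may be randomised and may depend on the history of the whole network.

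\subsection{\fixedalgo\ Algorithm}

A packet that is at its destination is \emph{delivered} at once. If it is not a function value, it waits in a separate operand queue until its partner has been delivered too. The two are then combined, and the result joins the transmission queue of that node.

\subsection{\flexiblealgo\ Algorithm}

There are no operand queues. In the third phase, partners that lie in the same transmission queue are combined, repeatedly, until no such pair remains. Partners that cross an edge in opposite directions are not combined.

\section{Performance Metrics and Our Results}
\label{sec:results}

We use the notion of stability adopted in~\cite{GVB}.

\begin{definition}[Stable rate of computation]
\label{def:stable}
The rate $\beta$ is stable if $F(x)=\lim_{t\to\infty}\prob{\max_vQ_t(v)<x}$ exists for every $x$, and $F(x)\to1$ as $x\to\infty$.
\end{definition}

The definition concerns transmission queues. With independent sources the operand queues cannot stay bounded, because $A_1(t)-A_2(t)$ is a random walk.

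Let $R(x,y)$ be the effective resistance between $x$ and $y$ when every edge is a unit resistor, and let $\Rmax=\max_{x,y}R(x,y)$. Define
\begin{equation}
\Lambda(v)=\frac{d_v}{2}\sum_{a\in\T}\big(R(s_a,r_a)+R(v,r_a)-R(v,s_a)\big),
\qquad
\beta^*=\frac1{\max_v\Lambda(v)} .
\label{eq:load}
\end{equation}
By~\eqref{eq:green} below, $\Lambda(v)$ is the expected number of transmissions that one round requires of $v$. Thus $\beta\Lambda(v)$ is the nominal load of $v$.

\begin{theorem}[Fixed model rate]
\label{thm:fixed}
Consider the fixed scenario with any $G$, $\T$ and $\phi$, and with independent or synchronised sources.
\begin{enumerate}[(a)]
\item If $\beta<\beta^*$, there is a number $B\le n^{O(1)}(1-\beta/\beta^*)^{-2}$ such that, under every work-conserving service rule,
\[
\prob{|Q_t|>B(1+x)}\le2e^{-x}\qquad\text{for all }t\ge0\text{ and }x\ge0 .
\]
\item If $\beta\ge\beta^*$, then under every work-conserving service rule there is $c>0$ such that $\prob{|Q_t|\ge c\sqrt t}\ge c$ for all large $t$. If $\beta>\beta^*$, then $\liminf_t|Q_t|/t>0$ almost surely.
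\item If $\beta<\beta^*$, then under \fixedalgo\ the vector $Q_t$ converges in distribution.
\end{enumerate}
Hence a rate $\beta\in(0,1)$ is stable for \fixedalgo\ if and only if $\beta<\beta^*$.
\end{theorem}

\begin{corollary}
\label{cor:bounds}
For every $G$, $\T$ and $\phi$,
\[
\beta^*\ge\frac{2}{(3K-1)\dmax\Rmax}\ge\frac{1-\lambda_2}{3K-1}\cdot\frac{\dmin}{\dmax} .
\]
Moreover $\beta^*\ge1/(\dmax R_\phi)$, where $R_\phi=\sum_{a\in\T}R(s_a,r_a)$. If $G$ is vertex-transitive of degree $d$, then also $\beta^*\le2/(dR_\phi)$.
\end{corollary}

For the flexible scenario we need one parameter of the schema. Let $\hgt(a)$ be the largest distance from $a$ to a leaf below it, and put
\[
S(\T)=h+1+\sum_{a\in\T}\hgt(a).
\]
We have $K\le S(\T)\le K(h+1)$, and $S(\T)=2K-1$ for a complete binary tree.

\begin{theorem}[Flexible model rate]
\label{thm:flexible}
Consider \flexiblealgo\ with any $G$ and $\T$, and let
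\[
\beta_0=\frac1{30\,S(\T)\,\dmax\Rmax}.
\]
\begin{enumerate}[(a)]
\item If the sources are synchronised and $\beta\le\beta_0$, then $\sup_t\E e^{\theta|Q_t|}<\infty$ for some $\theta>0$.
\item If the sources are independent, no $\beta\in(0,1)$ is stable. For $\beta\le\beta_0$, however, $\E|Q_t|=\Theta(\sqrt t)$ as $t\to\infty$, and almost surely the sink receives $\beta t+o(t)$ function values by time $t$.
\item Let the sources be synchronised and let $G$ be vertex-transitive of degree $d$. If $\beta d\sum R(u_i,u_j)>2$, where the sum is over the pairs $\{i,j\}$ of sibling leaves, then $\E|Q_t|$ grows linearly in $t$.
\end{enumerate}
The constants in this theorem may depend on the instance and on $\beta$.
\end{theorem}

\paragraph{Rate results: Discussion and examples}
Table~\ref{table:rates} evaluates $\beta^*$ on common topologies. The first four rows follow from Corollary~\ref{cor:bounds} and standard resistance estimates~\cite{AF,LP}. The last two follow from~\eqref{eq:load}, with the maximum attained at a source of the complete graph and at the centre of the star. In the first five rows the upper bound in~\eqref{eq:old} is $\delta=1$. For some topologies, \cite{GVB} also lists estimates obtained by dividing a data collection rate by $K-1$. These do not depend on the placement either.

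\begin{table}[ht]
\caption{Critical rate of \fixedalgo\ when $\sink\notin\phi(\T)$.}
\label{table:rates}
\centering
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Graph} & \textbf{Left side of \eqref{eq:old}} & \textbf{Critical rate $\beta^*$}\\
\midrule
Cycle & $\Theta(1/(Kn^2))$ & $\Theta\big(1/\sum_a\dist(s_a,r_a)\big)$\\
Torus, dimension $2$ & $\Theta(1/(Kn))$ & $\Theta\big(1/\sum_a\log(1+\dist(s_a,r_a))\big)$\\
Torus, fixed dimension $k\ge3$ & $\Theta(1/(Kn^{2/k}))$ & $\Theta(1/K)$\\
Hypercube & $\Theta(1/(K\log n))$ & $\Theta(1/K)$\\
Complete graph & $\Theta(1/K)$ & $n/(2K(n-1))$\\
Star, centre not in $\phi(\T)\cup\{\sink\}$ & $\Theta(1/(K\sqrt n))$ & $1/((2K-1)(n-1))$\\
\bottomrule
\end{tabular}
\end{table}

The complete graph has $1-\lambda_2=n/(n-1)$ and the star has $\lambda_2=0$. In both of these rows $\beta^*$ exceeds the spectral bound of Corollary~\ref{cor:bounds} by a factor of at most $(3K-1)/(2K-1)\le5/3$. On the star the left side of~\eqref{eq:old} is larger than $\beta^*$ by a factor of order $\sqrt n$, so that bound does not hold for all irregular graphs.

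Now take synchronised sources and a complete binary schema. There are $K/2$ pairs of sibling leaves and $dR(u_i,u_j)\ge1$, so on a vertex-transitive graph the backlog of \flexiblealgo\ grows linearly for $\beta>4/K$. On complete graphs, hypercubes and tori of fixed dimension at least three we have $d\Rmax=O(1)$. There $\beta_0=\Omega(1/K)$ is optimal up to a constant factor, and the two algorithms sustain rates of the same order.

\medskip
The second metric of~\cite{GVB} measures time.

\begin{definition}[Average function computation time]
Let $\tau^\ell$ be the first time by which the sink has received the values of rounds $1,\dots,\ell$. The average function computation time is $\bar\tau=\lim_{\ell\to\infty}\tau^\ell/\ell$.
\end{definition}

\begin{theorem}[Fixed model computation time]
\label{thm:time}
For \fixedalgo\ with independent or synchronised sources and $\beta<\beta^*$, almost surely $\bar\tau=1/\beta$.
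\end{theorem}

\paragraph{Computation time results: Discussion}
Theorem~2 of~\cite{GVB} bounds $\bar\tau$, for stable $\beta\le1/2$, by a multiple of $\log K\,\big(1/\beta+h\thit/(1-c(\beta))\big)$, where $\thit$ is the largest expected hitting time and $c(\beta)$ measures congestion. Theorem~\ref{thm:time} shows that the topology affects this metric only through the range of stable rates.

\section{Proofs}
\label{sec:proofs}

We first collect standard facts on random walks~\cite{AF,LP,Lovasz}. Let $\mathcal P$ be the transition matrix of the simple random walk, and let $\Lap f(v)=d_v\,(f(v)-\mathcal Pf(v))$ be the Laplacian. Let $d_y\,g_r(x,y)$ be the expected number of visits to $y$, the start included, that a walk from $x$ makes before hitting $r$. The matrix $g_r$ is the inverse of $\Lap$ with row and column $r$ deleted, padded with zeros. It is therefore symmetric and positive semidefinite, and
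\begin{equation}
\Lap g_r(x,\cdot)=\ind_x-\ind_r,\qquad
g_r(x,y)=\frac{R(x,r)+R(y,r)-R(x,y)}2\in[0,R(x,r)] .
\label{eq:green}
\end{equation}
In particular $\Lambda(v)=d_v\sum_ag_{r_a}(s_a,v)$, and for a uniformly random neighbour $X$ of $x$,
\begin{equation}
\E\,g_r(X,y)-g_r(x,y)=\frac{\ind\{x=r\}-\ind\{x=y\}}{d_x}.
\label{eq:step}
\end{equation}
For $x\ne y$ we have $1/d_x\le R(x,y)\le n-1$ and $R(x,y)\le(1/d_x+1/d_y)/(1-\lambda_2)$. The expected hitting times satisfy $H(x,y)+H(y,x)=2mR(x,y)$, so $1+\thit\le n^3$. On a vertex-transitive graph $H$ is symmetric, and hence $H=mR$.

\subsection{Rate Analysis of the Fixed Model}
\label{subsec:fixed}

\paragraph*{The workload.}
An \emph{item} is a pair $(a,\ell)$ of a type and a round. Let $N_a(t)$ be the minimum of $A_i(t)$ over the leaves $i$ of the subtree rooted at $a$. The item $(a,\ell)$ is \emph{enabled} at time $t$ if $\ell\le N_a(t)$, and \emph{live} if it is enabled and its packet has not been delivered. A live item is either a packet in a transmission queue or has not been created yet. In the second case we call it \emph{virtual} and regard it as located at $s_a$. Writing $x_t(a,\ell)$ for the location of a live item, put
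\[
U_t(v)=\sum_{(a,\ell)\text{ live}}g_{r_a}\big(x_t(a,\ell),v\big),\qquad M_t=\max_vU_t(v).
\]
Note that $|\T|\le n$, because $\phi$ is one-to-one.

\begin{lemma}
\label{lem:work}
Under every work-conserving service rule the following hold.
\begin{enumerate}[(i)]
\item If $Q_t(v)=0$, then $U_t(v)\le\mathcal PU_t(v)$.
\item $|Q_t|\le n^2M_t$ and $M_t\le n^2|Q_t|$.
\item $|U_{t+1}(v)-U_t(v)|\le2n^2$ and $\E[U_{t+1}(v)-U_t(v)\mid\F_t]\le\big(\beta\Lambda(v)-\ind\{Q_t(v)>0\}\big)/d_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:green},
\[
\Lap U_t=Q_t+\sum_{(a,\ell)\text{ virtual}}\ind_{s_a}-\sum_{(a,\ell)\text{ live}}\ind_{r_a}.
\]
If $(a,\ell)$ is virtual, then $a$ is internal, both of its child items are enabled, and at least one of them is undelivered. So it has a live child item, whose destination is $s_a$. Distinct items have distinct children, so the last sum dominates the middle one. Hence $\Lap U_t\le Q_t$, which gives (i).

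(ii) A packet queued at $v$ contributes $R(v,r_a)\ge1/n$ to $U_t(v)$, which gives the first inequality. Following live children downwards, we see that every live item is a queued packet or an ancestor of one in the same round. So there are at most $n|Q_t|$ live items, and each contributes at most $n$.

(iii) Delivery removes a term equal to zero, and the creation of a virtual item changes no term. So $U_t$ changes only through transmissions and newly enabled items. There are at most $n$ of each in a slot, and each changes $U_t(v)$ by at most $n$. A queued packet is never at its destination. By~\eqref{eq:step}, a transmission from $x$ therefore changes $U_t(v)$ by $-\ind\{x=v\}/d_v$ in expectation, whichever packet is selected. A newly enabled item of type $a$ adds $g_{r_a}(s_a,v)$. Finally, fix a source that attains the minimum $N_a(t)$. This minimum can grow in slot $t$ only if that source generates an operand, which has probability $\beta$.
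\end{proof}

Suppose now that $\beta<\beta^*$, and put $\gamma=(1-\beta/\beta^*)/n$. By Lemma~\ref{lem:work}(iii), the drift of $U_t(v)$ is at most $-\gamma+\ind\{Q_t(v)=0\}$. The next lemma shows that one node that stays busy pulls down the workloads of all the others. Fix $t$ and $T$, let $(Z_s(v))_{0\le s\le T}$ be the martingale part of $U_{t+s}(v)-U_t(v)$, and put
\[
\eta=1+2\max_{v\in V}\max_{s\le T}|Z_s(v)| .
\]

\begin{lemma}
\label{lem:window}
If $Q_t(b)\ge T$ for some node $b$, then $M_{t+T}\le M_t-\gamma T+n^3\eta$.
\end{lemma}

\begin{proof}
We argue on a fixed sample path. Let $\widetilde U_s=U_{t+s}+\gamma s$ and $U^*(v)=\max_{0\le s\le T}\widetilde U_s(v)$. If $v$ is idle in at most one of the slots $t+s,\dots,t+s'-1$, the drift bound gives $\widetilde U_{s'}(v)\le\widetilde U_s(v)+\eta$.

Let $s'$ attain $U^*(v)$. If $v$ is busy in all the slots $t,\dots,t+s'-1$, then $U^*(v)\le M_t+\eta$. Otherwise let $t+s$ be the last of these slots in which $v$ is idle. By Lemma~\ref{lem:work}(i),
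\[
U^*(v)\le\widetilde U_s(v)+\eta\le\mathcal P\widetilde U_s(v)+\eta\le\mathcal PU^*(v)+\eta .
\]
Thus $U^*\le\mathcal PU^*+\eta$ outside the set $W=\{v:U^*(v)\le M_t+\eta\}$. A queue loses at most one packet per slot, so $b$ is busy throughout and $b\in W$. For an auxiliary simple random walk $(X_k)$ started at $v$, the sequence $U^*(X_k)+\eta k$ is a submartingale until the walk hits $W$. Optional stopping gives $U^*(v)\le M_t+\eta+\eta\,\thit\le M_t+n^3\eta$. Since $U_{t+T}(v)\le U^*(v)-\gamma T$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Given the past, each increment of $Z_s(v)$ lies in an interval of length $4n^2$. For $\lambda>0$, Hoeffding's lemma gives $\E[e^{\pm\lambda Z_T(v)}\mid\F_t]\le e^{2\lambda^2n^4T}$. We apply Doob's $L^2$ inequality to the submartingales $e^{\pm\lambda Z_s(v)/2}$ and sum over nodes and signs. This gives
\[
\E\big[e^{\lambda\max_{v,s}|Z_s(v)|}\mid\F_t\big]\le8n\,e^{2\lambda^2n^4T}.
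\]
Choose $\theta=\gamma/(16n^{10})$, $T=\lceil2\ln(48n)/(\theta\gamma)\rceil$ and $\lambda=2\theta n^3$. If $M_t\ge n^3T$, then $|Q_t|\ge nT$ by Lemma~\ref{lem:work}(ii), so Lemma~\ref{lem:window} applies and
\[
\E\big[e^{\theta(M_{t+T}-M_t)}\mid\F_t\big]\le8n\,e^{\theta n^3-\theta\gamma T+8\theta^2n^{10}T}\le24n\,e^{-\theta\gamma T/2}\le\tfrac12 .
\]
If $M_t<n^3T$, then $M_{t+T}\le2n^3T$. Therefore
\begin{equation}
\E e^{\theta M_{t+T}}\le\tfrac12\,\E e^{\theta M_t}+e^{2\theta n^3T}.
\label{eq:recursion}
\end{equation}
For $t<T$ we have $M_t\le2n^2T$. By induction $\E e^{\theta M_t}\le2e^{2\theta n^3T}$ for all $t$, so $\prob{M_t>2n^3T+x/\theta}\le2e^{-x}$. Since $|Q_t|\le n^2M_t$ and $1/\theta\le T$, we may take $B=2n^5T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $v$ maximise $\Lambda$, so that $\beta\Lambda(v)\ge1$. Let $Y_t$ be the martingale part of the total change that transmissions have made to $U(v)$ by time $t$. Node $v$ is busy in at most $t$ slots, so the proof of Lemma~\ref{lem:work}(iii) gives
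\begin{equation}
d_vU_t(v)\ge\Lambda(v)\min_iA_i(t)-t+d_vY_t .
\label{eq:lower}
\end{equation}
The increments of $Y$ are bounded by $2n^2$, and $Y$ remains a martingale when we condition on the entire data generation process. By Chebyshev's inequality, $Y_t\ge-4n^2\sqrt t$ with conditional probability at least $3/4$. Put $C=(4n^3+1)/\Lambda(v)$. By the central limit theorem, the probability that $\min_iA_i(t)\ge\beta t+C\sqrt t$ has a positive limit. When both events occur, \eqref{eq:lower} gives $d_vU_t(v)\ge\sqrt t$, and so $|Q_t|\ge\sqrt t/n^3$.

If $\beta>\beta^*$, we divide~\eqref{eq:lower} by $t$ and use the almost sure limits $A_i(t)/t\to\beta$ and $Y_t/t\to0$.
\end{proof}

\paragraph*{Existence of the limiting distribution.}
With independent sources $Q_t$ is not a Markov chain, and the state that includes the operand queues is not tight. Part (c) thus needs a separate argument. We begin with a crude bound on delays. Let $\mathcal G_t$ be the event that every item that is enabled at a time $s\le t$ is delivered by time $s+t^{1/4}$.

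\begin{lemma}
\label{lem:delay}
Under \fixedalgo\ with $\beta<\beta^*$, we have $\sum_t\prob{\mathcal G_t^c}<\infty$.
\end{lemma}

\begin{proof}
Let $q=B(1+3\ln t)$ and $k=\lfloor t^{1/4}/n^2\rfloor$. By part (a), with probability $1-O(t^{-2})$ we have $|Q_s|\le q$ for all $s\le2t$. In a slot with $|Q_s|\le q$, a given queued packet moves one step closer to its destination with conditional probability at least $1/(qn)$. Hence the probability that a given packet stays undelivered for $nk$ slots after its creation, with $|Q_s|\le q$ in all of them, is at most $(1-(qn)^{-n})^k$. This decays faster than any power of $t$, and rounds $1,\dots,t$ contain at most $nt$ items. If none of these exceptional events occurs, induction on $\hgt(a)$ shows that an item of type $a$ that is enabled at time $s\le t$ is delivered by time $s+(\hgt(a)+1)nk\le s+t^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(c)]
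We use the following fact. Suppose that a countable Markov chain is tight from every initial state, and that some state can be reached from every state and has a self-loop. Then the chain converges to the same stationary law from every initial state. Indeed, the class of that state is aperiodic and all states outside it are transient. Tightness forces the class to be positive recurrent and to be entered almost surely.

For synchronised sources, take as the state the multiset of configurations of the unfinished rounds. Every such round has a packet in a transmission queue, so only finitely many states have $|Q|\le x$. Inequality~\eqref{eq:recursion} gives tightness from every initial state. The empty state can be reached from every state and has a self-loop, so the fact applies.

Now let the sources be independent. Given an ordering $\sigma$ of the sources, call a child of an internal node $a$ \emph{slow} if its subtree contains the $\sigma$-first leaf below $a$, and \emph{fast} otherwise. We define an auxiliary network whose packets have types but no round numbers. Data generation and transmission are as before. The delivery of a packet of a slow type creates a packet of the parent type, and other delivered packets disappear. The numbers of packets of each type at each node form a Markov chain, with kernel $P_\sigma$.

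In the auxiliary network, let the live items be the queued packets together with the future packets that they will trigger. Each virtual item has a live child item, and an item of type $a$ becomes live exactly when the $\sigma$-first source below $a$ generates an operand. So the proof of Lemma~\ref{lem:work} applies, and with it~\eqref{eq:recursion}. By the fact above, the chain converges from every initial state to a law $\pi_\sigma$.

We claim that the type counts of the real transmission queues converge in law to $\pi=\frac1{K!}\sum_\sigma\pi_\sigma$. Fix $k$, put $t_0=t-k$, and let $\sigma$ list the sources in increasing order of $A_i(t_0)$, with ties broken by index. Let $\mathcal E_t$ be the event that any two of the numbers $A_i(t_0)$ differ by at least $t^{1/3}$. By the central limit theorem $\prob{\mathcal E_t}\to1$, and by symmetry $\sigma$ is asymptotically uniform.

Suppose that $\mathcal E_t\cap\mathcal G_t$ occurs, and let $a'$ be slow with fast sibling $a''$. Then $N_{a''}(t_0)\ge N_{a'}(t_0)+t^{1/3}$. These counters grow by at most one per slot, so for large $t$,
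\[
N_{a''}\big(t_0-\lceil t^{1/4}\rceil\big)\ge N_{a'}(t).
\]
All items $(a'',\ell)$ with $\ell\le N_{a'}(t)$ have therefore been delivered by time $t_0$. Between times $t_0$ and $t$, every delivered packet of type $a'$ thus finds its partner waiting, and no delivered packet of type $a''$ has a partner yet. This is the rule of the auxiliary network.

Start the auxiliary network at time $t_0$ from the real type counts. Drive both networks by the same data generation and neighbour choices, and select packets by the same uniform variables from queues sorted by type. On $\mathcal E_t\cap\mathcal G_t$ the type counts agree at time $t$. For every $x$, the total variation distance between $\pi$ and the law of the real type counts at time $t$ therefore has upper limit at most
\[
\sup_s\prob{|Q_s|>x}+\max_\sigma\max_{|z|\le x}\big\|P_\sigma^k(z,\cdot)-\pi_\sigma\big\|_{\mathrm{TV}} .
\]
We let $k\to\infty$ and then $x\to\infty$, using part (a).
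\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
For an internal node $a$, the vertex $\phi(a)$ occurs in the sum~\eqref{eq:load} twice as a destination and once as an origin. Hence
\[
\Lambda(v)=\frac{d_v}2\Big(R_\phi+R(v,\sink)+\sum_{a\text{ internal}}R(v,\phi(a))-\sum_{i=1}^KR(v,u_i)\Big)\le\frac{3K-1}2\,\dmax\Rmax .
\]
Together with $\Rmax\le2/(\dmin(1-\lambda_2))$ this proves the first claim. By~\eqref{eq:green}, $\Lambda(v)\le d_vR_\phi$. On a vertex-transitive graph $\sum_v\Lambda(v)=\sum_aH(s_a,r_a)=ndR_\phi/2$, so $\max_v\Lambda(v)\ge dR_\phi/2$.
\end{proof}

\subsection{Rate Analysis of the Flexible Model}
\label{subsec:flexible}

Two new difficulties arise. A packet whose partner does not exist yet keeps walking, and uses transmissions without making progress. We compensate by assigning weights to the packets that can make progress. Also, partners that always move in the same slots may never meet, as on a bipartite graph. We show that such simultaneous moves are rare when the backlog is large.

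\paragraph*{Weights within a round.}
A round has $K$ \emph{tasks}: one for each internal node of $\T$, and the delivery to the sink. We regard the delivery as a parent of the root, of height $h+1$. Then $S(\T)$ is the sum of the heights of the tasks. We write $c\preceq a$ if $c=a$ or $c$ is below $a$, and here $\dist$ denotes distance in this tree.

Consider a full round with $k\ge1$ unfinished tasks. It has exactly $k$ packets. An unfinished task is \emph{ready} if all tasks strictly below it are finished. Its operands are then present in the network; there is one for the delivery and there are two otherwise. For unfinished tasks $c\preceq a$ define
\[
y_a=\sum_{c'\preceq a,\ c'\text{ unfinished}}2^{\dist(c',a)},\qquad p_a(c)=\frac{2^{\dist(c,a)}}{y_a}.
\]
Let $w(c)=\sum_{a\succeq c}p_a(c)$ if $c$ is ready, and $w(c)=0$ otherwise. The \emph{credit} of the round is $f=\sum_{a\text{ unfinished}}(1+\ln y_a)$.

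\begin{lemma}
\label{lem:weights}
We have $k/2\le\sum_cw(c)\le k$ and $k\le f\le1.4\,S(\T)$. When a ready task $c$ is finished, $f$ falls by at least $w(c)$, and the vector $w$ changes by at most $2.5\,w(c)$ in $\ell_1$ norm.
\end{lemma}

\begin{proof}
Every unfinished task below $a$ lies on the path from some ready task $c$ to $a$, and the $p_a$-mass of this path is less than $2p_a(c)$. So the ready tasks carry between half and all of the probability vector $p_a$. Summing over $a$ gives the bounds on $\sum_cw(c)$. Next, $1\le y_a\le\sum_{j<\hgt(a)}4^j\le4^{\hgt(a)}/3$, so $1\le1+\ln y_a\le1.4\hgt(a)$.

Finishing $c$ affects only the terms with $a\succeq c$. For $a=c$, the credit loses $1=p_c(c)$ and the contribution to $w$ changes by $1$. For $a\succ c$ put $p=p_a(c)$. Then $y_a$ is multiplied by $1-p$, so the credit loses at least $p$, and $p_a$ changes by $2p$ in $\ell_1$ norm. Only the parent of $c$ can become ready, and its previous $p_a$-mass was $p/2$. So the contribution of $a$ to $w$ changes by at most $2.5p$. We sum over $a\succeq c$.
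\end{proof}

\paragraph*{The potential.}
Let $\A$ be a set of full rounds, with $q$ packets in total. Give each operand of a ready task $c$ of these rounds the weight $w(c)\le K$, and give all other packets weight zero. Let $\mu(x)$ be the total weight at node $x$. By Lemma~\ref{lem:weights},
\[
q\le|\mu|\le2q,
\]
where $|\cdot|$ is the $\ell_1$ norm. Here we use that all ready tasks of a round have two operands when $k\ge2$, and that the only packet has weight $1$ when $k=1$.

Write $g=g_{\sink}$ and define a positive semidefinite form by
\[
\langle\nu,\nu'\rangle=\sum_{x,y}\nu(x)\nu'(y)\Big(1+\frac{g(x,y)}{\Rmax}\Big),\qquad\|\nu\|=\langle\nu,\nu\rangle^{1/2}.
\]
Then $\|\nu\|\le\sqrt2\,|\nu|$ for all $\nu$, and $\|\nu\|\ge|\nu|$ for $\nu\ge0$. Let $J=\sum w(c)\,g(x_c,x'_c)/\Rmax$, where the sum is over the ready two-operand tasks of the rounds in $\A$, and $x_c,x'_c$ are the locations of the operands. Our potential is
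\[
\Psi^\A=\|\mu\|-J+10\sum_{\text{rounds in }\A}f .
\]
Since $0\le J\le|\mu|/2$, Lemma~\ref{lem:weights} gives
\begin{equation}
q\le\Psi^\A\le17\,S(\T)\,q .
\label{eq:compare}
\end{equation}
Adding one full round to $\A$ raises $\Psi^\A$ by at most $2\sqrt2K+14\,S(\T)\le17\,S(\T)$.

Call a slot \emph{double} for $\A$ if two packets of one round of $\A$ are sent in it.

\begin{lemma}
\label{lem:drift}
If the rounds in $\A$ are full at time $t$ and have $q\ge1$ packets at that time, then
\[
\E[\Psi^\A_{t+1}-\Psi^\A_t\mid\F_t]\le-\frac{q}{\sqrt2\,|Q_t|\,\dmax\Rmax}+\frac{4n^2K^2}q+nK\,\prob{\text{slot $t$ is double}\mid\F_t}.
\]
\end{lemma}

\begin{proof}
Data generation does not affect $\Psi^\A$. In the third phase we finish tasks one at a time. By Lemma~\ref{lem:weights}, finishing $c$ changes $\|\mu\|$ by at most $5\sqrt2\,w(c)$ and $J$ by at most $2.5\,w(c)$, while the last term of $\Psi^\A$ falls by at least $10\,w(c)$. So this phase does not raise $\Psi^\A$.

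It remains to treat the transmissions, during which the weights are constant. Write $Q=Q_t$ and read $0/0$ as $0$. The change $\zeta$ of $\mu$ satisfies $|\zeta|\le2nK$ and $\E\zeta=\sum_x\frac{\mu(x)}{Q(x)}(\mathcal P(x,\cdot)-\ind_x)$. By~\eqref{eq:step},
\[
\E\langle\mu,\zeta\rangle=-\sum_x\frac{\mu(x)^2}{Q(x)\,d_x\Rmax}+\alpha|\mu|,
\qquad\text{where }\alpha=\frac{\mu(\sink)}{Q(\sink)\,d_{\sink}\Rmax}.
\]
The Cauchy--Schwarz inequality gives $\sum_x\mu(x)^2/Q(x)\ge|\mu|^2/|Q|$. By concavity of the square root, $\|\mu+\zeta\|-\|\mu\|\le(\langle\mu,\zeta\rangle+\|\zeta\|^2/2)/\|\mu\|$. Using $q\le|\mu|\le\|\mu\|\le\sqrt2\,|\mu|$, we obtain
\begin{equation}
\E\|\mu+\zeta\|-\|\mu\|\le-\frac q{\sqrt2\,|Q|\,\dmax\Rmax}+\alpha+\frac{4n^2K^2}q .
\label{eq:norm}
\end{equation}

Now consider a ready task with operands at $x$ and $x'$. We have $x\ne x'$, so the two are sent independently, with probabilities $1/Q(x)$ and $1/Q(x')$. Let $X$ and $X'$ be independent uniform neighbours of $x$ and $x'$. By~\eqref{eq:step}, the expected change of $g(x,x')$ is
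\[
\frac{\ind\{x=\sink\}+\ind\{x'=\sink\}}{Q(\sink)\,d_{\sink}}+\frac{\E\big[g(X,X')-g(X,x')-g(x,X')+g(x,x')\big]}{Q(x)Q(x')} .
\]
We multiply by $w(c)/\Rmax$ and sum over the tasks. The first terms add up to $\alpha$, because no function value is queued at the sink. Each second term contributes at least $-2K$ times the probability that both operands are sent. This happens for at most $n/2$ tasks, and only in a double slot. So the expected change of $J$ is at least $\alpha-nK\,\prob{\text{slot $t$ is double}\mid\F_t}$. Subtracting this from~\eqref{eq:norm} proves the lemma.
\end{proof}

\paragraph*{Double slots are rare.}
The idea is that, in a congested network, almost every round has at most one packet outside the long queues.

\begin{lemma}
\label{lem:double}
For every $\epsilon>0$ there are integers $T$ and $N$ with the following property. If $|Q_t|\ge N$ and $\A$ is the set of rounds that are full at time $t$, then, given $\F_t$, the expected number of double slots among $t,\dots,t+T-1$ is at most $\epsilon T$.
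\end{lemma}

\begin{proof}
In one slot a queue receives at most $n$ packets, and only their rounds can have tasks finished there. So its length changes by at most $\kappa=nK+1$. Take an integer $L_0\ge2\kappa$ and put
\[
L_{j+1}=L_j^4,\qquad T=L_{n-1}^2,\qquad N=n(L_n+\kappa T).
\]
At every time $s\in[t,t+T)$ some queue has length at least $L_n$. So one of the $n$ intervals $[L_j,L_{j+1})$ with $0\le j<n$ contains no queue length. Let $L=L_j$ for the least such $j$, and call the slots $s,\dots,s+L^2-1$ the \emph{block} starting at $s$. The set $W=\{v:Q_s(v)\ge L^4\}$ is not empty, and each of its nodes holds at least $L^4/2$ packets throughout the block. We bound the expected number of double slots in the block, given $\F_s$.

A round of $\A$ is \emph{exposed} at time $s$ if it has a packet outside $W$. Otherwise it becomes exposed at the end of the slot in which it makes its second transmission from $W$ within the block. At most $nL$ rounds are exposed at time $s$. List the at most $nL^2$ transmissions from $W$ by slot and then by node. Given the earlier ones, each belongs to any specified round with probability at most $2K/L^4$. The expected number of pairs that belong to a common round is thus at most $n^2K$. So at most $nL+n^2K$ rounds are exposed in expectation.

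A full round receives no new operands. While it is unexposed it therefore has at most one packet outside $W$, and any double slot that it causes makes it exposed. After exposure, follow each of its $K$ original operands through the packets that contain it. The moves of this operand are steps of a simple random walk. It is sent from a node of $W$ at most $L^2\cdot2/L^4\le1$ times in expectation. Its moves consist of an initial stretch and one stretch for each such departure, and a stretch ends at the latest on reaching $W$. Each stretch has conditional expected length at most $1+\thit\le n^3$. So an exposed round causes at most $1+2Kn^3$ double slots in expectation.

The block therefore contains at most $CL\le CL^2/L_0$ double slots in expectation, where $C$ depends only on $n$ and $K$. Cover $[t,t+T)$ by consecutive blocks. The length of each block is known when it starts, and their total length is at most $2T$. The expected number of double slots is thus at most $2CT/L_0$, and we take $L_0\ge2C/\epsilon$.
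\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flexible}]
Let $\beta\le\beta_0$. Let $\Psi_t$ and $q_t$ be the potential and the packet count of the set of all rounds that are full at time $t$, and put
\[
D_t=\max_{s\le t}\Big(\max_iA_i(s)-\min_iA_i(s)\Big).
\]
Then $|Q_t|\le q_t+KD_t$. Take $T$ and $N$ from Lemma~\ref{lem:double} with $\epsilon=0.01/(nK\dmax\Rmax)$.

Fix $t$ and let $\A$ be the set of rounds that are full at time $t$. During the next $T$ slots the packet count $q$ of $\A$ stays at least $q_t-nKT$, and there are at most $K(D_t+T)$ other packets. So there is a constant $C_1\ge N$ such that, if $q_t\ge C_1(1+D_t)$, then throughout these slots
\[
\frac q{|Q|}\ge0.9\qquad\text{and}\qquad\frac{4n^2K^2}q\le\frac{0.01}{\dmax\Rmax}.
\]
As in the proof of Lemma~\ref{lem:work}(iii), at most $\beta T$ rounds become full in these slots in expectation. We apply Lemmas~\ref{lem:drift} and~\ref{lem:double} to $\A$, and add the new full rounds at time $t+T$. On the event $q_t\ge C_1(1+D_t)$ this gives
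\begin{equation}
\E[\Psi_{t+T}-\Psi_t\mid\F_t]\le\frac T{\dmax\Rmax}\Big(-\frac{0.9}{\sqrt2}+0.02+\frac{17}{30}\Big)\le-\frac T{25\,\dmax\Rmax}.
\label{eq:flexdrift}
\end{equation}

Put $\Xi_t=\Psi_t-17\,S(\T)\,C_1(1+D_t)$. In one slot at most $n$ full rounds change, at most one round becomes full, and $D_t$ grows by at most one. So the increments of $\Xi_t$ are bounded. If $\Xi_t\ge0$, then $q_t\ge C_1(1+D_t)$ by~\eqref{eq:compare}, and as $D_t$ is non-decreasing, the bound~\eqref{eq:flexdrift} holds for $\Xi$ too. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find $\theta>0$, $\rho<1$ and $C_2$ with $\E e^{\theta\Xi_{t+T}}\le\rho\,\E e^{\theta\Xi_t}+C_2$. Hence, for a constant $C_3$,
\begin{equation}
\sup_t\E e^{\theta\Xi_t}<\infty\qquad\text{and}\qquad|Q_t|\le\Xi_t+C_3(1+D_t).
\label{eq:flexfinal}
\end{equation}

(a) For synchronised sources $D_t=0$, and~\eqref{eq:flexfinal} gives the claim.

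(b) Every round that has started but is not full has a packet in some queue. For every $\beta$ we thus have $|Q_t|\ge|A_1(t)-A_2(t)|$. By the central limit theorem, $|Q_t|\to\infty$ in probability and $\E|Q_t|=\Omega(\sqrt t)$. Now let $\beta\le\beta_0$. Doob's inequality gives $\E D_t=O(\sqrt t)$, so $\E|Q_t|=O(\sqrt t)$ by~\eqref{eq:flexfinal}. Almost surely $D_t=o(t)$ by the strong law, and $\max(\Xi_t,0)=o(t)$ by the Borel--Cantelli lemma. So $|Q_t|=o(t)$. The number of values received by the sink lies between $\min_iA_i(t)-|Q_t|$ and $\min_iA_i(t)$, and is therefore $\beta t+o(t)$.

(c) Here $\beta$ is arbitrary. Let $\Phi_t$ be the sum of $H(x,x')$ over all uncombined pairs of partners that are both of leaf type, where $x$ and $x'$ are their locations. For a uniform neighbour $X$ of $x$ we have $\E H(X,x')\ge H(x,x')-1$, also when $x=x'$. Since $H$ is symmetric, the same holds in the second argument. Carrying out the transmissions of a slot one at a time, we see that they lower $\Phi_t$ by at most $n$ in expectation. Combination removes only zero terms. A new round adds $\sum H(u_i,u_j)=\frac{nd}2\sum R(u_i,u_j)$. Hence
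\[
\thit\,\E|Q_t|\ge\E\Phi_t\ge nt\Big(\frac{\beta d}2\sum R(u_i,u_j)-1\Big).\qedhere
\]
\end{proof}

\subsection{Computation Time Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $e_\ell$ be the first time at which round $\ell$ is full. By the strong law, $e_\ell/\ell\to1/\beta$ almost surely. By Lemma~\ref{lem:delay} and the Borel--Cantelli lemma, almost surely $\mathcal G_t$ occurs for all large $t$. The root items of rounds $1,\dots,\ell$ are enabled at time $e_\ell$, so $e_\ell\le\tau^\ell\le e_\ell+e_\ell^{1/4}$ for all large $\ell$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The stable rate of \fixedalgo\ is set by its most heavily loaded node and can be computed from effective resistances. Neither the waiting of operands for their partners nor the order of service costs any throughput. For \flexiblealgo\ we have separated stability, which fails with independent sources, from throughput, which is full up to an explicit rate.

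\paragraph{Future work: The size of the backlog}
The polynomial in Theorem~\ref{thm:fixed}(a) has a large degree, which we have not tried to reduce. We do not know whether the factor $(1-\beta/\beta^*)^{-2}$ is needed for the worst service rule, or whether uniform selection achieves $(1-\beta/\beta^*)^{-1}$.

\paragraph{Future work: The exact rate in the flexible scenario}
The places where partners meet depend on the queue lengths, so the flexible scenario has no evident analogue of the load~\eqref{eq:load}. Its exact threshold remains open. For synchronised sources we have proved uniform exponential tails, but not the existence of the limit in Definition~\ref{def:stable}. It would also be useful to know whether the factor $S(\T)$, which has order $K^2$ for the most unbalanced schemas, is necessary.

\end{document}
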